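# Compressing Sales with Conditional Preference Networks: a No-Hypercompression Inequality and the Consistency of the MDL Score

Claude

*Autonomous unpublished manuscript*

## Abstract

A CP-net compresses a product by recording only the attributes that do not take their preferred value. A recent learning method searches for the CP-net that best compresses a sales history. This presupposes that the customers' true CP-net is the best compressor of their purchases, and in this article we ask whether it is. We prove that $E[(1+s)^{K}(1-s)^{K'}]\leqslant 1$ for all $s\in[0,1]$, where $K$ and $K'$ are the code lengths of the same random sale under the true acyclic CP-net and under an arbitrary preference relation. The proof also gives the optimal trade-off between the number of clusters and the mean code length. We then show that the true CP-net minimizes every monotone cost of the code. The minimum description length (MDL) score in current use is not monotone, and we show that it is inconsistent: with binary attributes, its worst-case loss tends to 1, the largest possible value. We determine this limit for every domain size and give a consistent correction.

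## 1 Introduction

A product configurator that knows its users' preferences can complete a partial configuration for them. Conditional preference networks (CP-nets) [Boutilier et al., 2004] support this operation efficiently. Completion also provides a way to compress: a product can be stored as the smallest partial configuration from which it is recovered, called its *code* [Gimenez and Mengin, 2023].

Gimenez and Mengin [2024] use this code to learn CP-nets from sales. They assume that a target CP-net governs the sales, in the sense that a better product is at least as likely to be sold. Their algorithm seeks to minimize a description length in bits, while their analysis concerns a simpler quantity, the mean number of attributes in the code.

For probabilistic models, MDL learning rests on the *no-hypercompression inequality*: any rival code is exponentially unlikely to be much shorter than the code of the true model. This argument is not available for CP-nets. A CP-net specifies no probabilities, and its code can be far longer than the entropy of the sales. It is therefore natural to ask: **can wrong preferences compress the sales better than the true ones?**

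The contributions of this article are:

- a sharp no-hypercompression inequality for acyclic CP-nets against all preference relations, with no dependence on the number of attributes, values or parents;
- the largest reduction in mean code length that clustering can achieve;
- a characterization of the costs that the target always minimizes;
- the exact limiting worst-case loss of the existing MDL score, and a consistent replacement.

## 2 Related work

The no-hypercompression inequality is due to Barron [1985]; see also Cover [1991] and Grünwald [2007]. It requires the reference code to have length $-\log p(o)$. Grünwald and Langford [2007] show that MDL can be inconsistent for infinite classes of classifiers. The inconsistency found here has a different cause, since it occurs in a finite class that contains the target.

In teaching theory, a code is a *preference-based teaching set* [Gao et al., 2017]. The mean size of such sets is at least the edge density of the one-inclusion graph of Haussler et al. [1994], because each edge must be paid for by one of its endpoints (see Kirkpatrick et al. [2019]). This argument shows that the target is optimal on average. It does not show that two models rarely differ much on the same sale, or control the best of several models. Sections 5.1 and 5.2 prove such bounds, with optimal constants. The proof balances a load one attribute at a time, in the manner of the dimension-exchange method of Cybenko [1989].

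Samei et al. [2012] use the linear independence of the conjunctions given by teaching sets to bound the number of concepts with short teaching sets. We borrow this idea in Section 5.3. For binary attributes, the other ingredient of that section is close to known facts about shattering-extremal classes [Rónyai and Mészáros, 2011, Chalopin et al., 2022]. To our knowledge, the consistency of the MDL score for CP-nets has not been studied.

## 3 Background

**Combinatorial domain** There are $n$ attributes $X_1,\dots,X_n$, which we identify with their indices in $[n]$. Attribute $X_i$ has domain $\{0,\dots,d_i-1\}$, with $d_i\geqslant2$. An *alternative* $o$ gives a value to every attribute, and $o[S]$ is its restriction to $S\subseteq[n]$. An *$R$-face* is a maximal set of alternatives that agree outside $R$. An *$i$-line* is an $\{i\}$-face. We write $\log$ for $\log_2$, $h$ for the binary entropy in bits, and $x_+=\max(x,0)$.

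**Preference relations and codes** A preference relation $\psi$ is a linear order on the alternatives. A set $S$ is a *code* of $o$ if $o$ is the $\psi$-best extension of $o[S]$. We fix a smallest code $C_\psi(o)$ for each $o$, and call $K_\psi(o)=|C_\psi(o)|$ its *code length*.

**CP-nets** An acyclic CP-net $\phi$ consists of a directed acyclic graph on the attributes and, for each attribute and each instantiation of its parents, a linear order on its values. The first value in this order is the *preferred value*. Replacing the value of one attribute by a better one is an *improving swap*. We write $o\succ_\phi o'$ if a nonempty sequence of improving swaps leads from $o'$ to $o$.

Every instantiation of a set $S$ has exactly one extension in which all attributes outside $S$ take their preferred values. This extension is above all the others in $\succ_\phi$ [Boutilier et al., 2004]. All linear extensions of $\succ_\phi$ therefore have the same smallest codes [Gimenez and Mengin, 2023]:
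$$C_\phi(o)=\{i : X_i\text{ does not take its preferred value in }o\}.$$
Results about all preference relations thus cover all acyclic CP-nets. Exactly $\prod_{i\in S}d_i$ alternatives satisfy $C_\phi(o)\subseteq S$. For binary attributes, $C_\phi$ is injective.

**Minimum description length** Given a *cost* $f:2^{[n]}\to\mathbb R$ and a sales history $D$, the learner minimizes $L(\psi)+\sum_{o\in D}f(C_\psi(o))$ over acyclic CP-nets, where $L(\psi)$ is the description length of $\psi$. Gimenez and Mengin [2024] use
$$f_{\rm MDL}(A)=L_{\mathbb N}(|A|)+\log\binom n{|A|}+\sum_{i\in A}\log(d_i-1).\tag{1}$$
Here $L_{\mathbb N}$ is the length of the integer code of Rissanen [1983], shifted to allow zero. That is, $L_{\mathbb N}(k)$ is a constant plus the sum of the positive terms of $\log(k+1),\log\log(k+1),\dots$

## 4 Comparing the target CP-net with other models

We use the sales model of Fargier et al. [2018] and Gimenez and Mengin [2024]. There is an acyclic *target* CP-net $\phi$. Sales are drawn independently from a distribution $p$ that is *monotone* for $\phi$, meaning that $o\succ_\phi o'$ implies $p(o)\geqslant p(o')$. The normalized mean code length and the loss of a model $\psi$ are
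$$NMCL(\psi)=E_p[K_\psi]/n,\qquad loss(\psi)=NMCL(\psi)-NMCL(\phi).$$

Every distribution is a finite mixture of the uniform distributions on its nonempty level sets $U_\tau=\{o:p(o)>\tau\}$, because $p=\int_0^1\mathbf 1_{U_\tau}\,d\tau$. If $p$ is monotone, these are *upper sets* of $\phi$: they are closed under improving swaps.

The *score* of $\psi$ is $E_p[f(C_\psi)]$, and a *minimizer* is an acyclic CP-net of least score. There are finitely many CP-nets on the given attributes. By the strong law of large numbers, the learner almost surely returns only minimizers once $|D|$ is large enough.

**Example 1.** *True preferences need not compress best. The uniform distribution is non-increasing along $00\succ11\succ01\succ10$. This relation has code lengths $0,1,2,2$, whereas every acyclic CP-net on two binary attributes has code lengths $0,1,1,2$.*

*Nor is the code of a target CP-net close to the entropy. Take $k$ uniform binary attributes and $n-k$ constant ones. The entropy is $k$, but the target pays about $(k/2)\log n$ bits under Eq. (1) when $n$ is large.*

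## 5 Theoretical results on the target code

We first compare the target with a rival on the same sale, then with several rivals at once, and finally in distribution.

### 5.1 A no-hypercompression inequality

**Proposition 1.** *Let $p$ be monotone for an acyclic CP-net $\phi$, and let $\psi$ be any preference relation. For all $s\in[0,1]$, with $0^0=1$,*
$$E_p\big[(1+s)^{K_\phi}(1-s)^{K_\psi}\big]\leqslant1.\tag{2}$$
*Consequently, for all $0\leqslant j<k$,*
$$Pr(K_\phi\geqslant k\text{ and }K_\psi\leqslant j)\leqslant\exp\Big(-\frac{(k-j)^2}{2(k+j)}\Big).$$

If $\psi$ is a CP-net that shares a topological order with $\phi$, one can prove (2) by revealing the attributes in that order. In general there is no such order. We instead compare both code lengths with a third quantity, the *load*, which does not depend on $\psi$.

Let $a$ be a vector with entries in $\mathbb R\cup\{-\infty\}$, at least one of them finite. Define the *level* $t(a)$ and the *balanced vector* $Ba$ by
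$$\sum_x(a_x+1-t(a))_+=1,\qquad (Ba)_x=\min(a_x+1,\,t(a)).$$
In words, we add one unit to every entry and then remove a total of one unit from the largest entries. The level is unique and equals the largest entry of $Ba$. We let $B$ fix the vector whose entries are all $-\infty$. Since $t(a)$ is non-decreasing in each entry, $B$ is *order-preserving*: $a\leqslant a'$ implies $Ba\leqslant Ba'$.

For a nonempty set $U$ of alternatives, let $\kappa_0$ be $0$ on $U$ and $-\infty$ elsewhere. Obtain $\kappa_i$ from $\kappa_{i-1}$ by applying $B$ on every $i$-line. The *load* of $U$ is $\kappa=\kappa_n$. Each $\kappa_i$ is finite exactly on $U$. For $z>0$, put
$$\gamma_z=\Big(\frac2{1+z}\Big)^2.$$

**Lemma 1.** *Let $b=Ba$, $t=t(a)$, $z>0$ and $\gamma=\gamma_z$. Summing over the finite entries,*
$$z\sum_x\gamma^{b_x}+(1-z)\gamma^t\leqslant\sum_x\gamma^{a_x}.$$

*Proof.* If $\theta=0$ or $\theta\geqslant1/2$, Bernoulli's inequality gives
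$$1+\theta(z-1)\leqslant\Big(1+\frac{z-1}2\Big)^{2\theta}=\gamma^{-\theta}.\tag{3}$$
Let $J=\{x:a_x+1>t\}$, $r=|J|\geqslant1$ and $\theta=(r-1)/r$, so that (3) applies. On $J$ we have $b_x=t$, and the mean of the $a_x$ is $t-\theta$. By (3) and the convexity of $y\mapsto\gamma^y$,
$$z\sum_{x\in J}\gamma^{b_x}+(1-z)\gamma^t=r\big(1+\theta(z-1)\big)\gamma^t\leqslant r\gamma^{t-\theta}\leqslant\sum_{x\in J}\gamma^{a_x}.$$
For a finite entry outside $J$ we have $b_x=a_x+1$, and (3) with $\theta=1$ gives $z\gamma^{b_x}\leqslant\gamma^{a_x}$. □

The next lemma says that no preference relation often has codes much shorter than the load.

**Lemma 2.** *For every nonempty set $U$, every preference relation $\psi$ and every $0<z\leqslant1$,*
$$\sum_{o\in U}z^{K_\psi(o)}\gamma_z^{\kappa(o)}\leqslant|U|.$$

*Proof.* Here $\gamma=\gamma_z\geqslant1$. For $R\subseteq[n]$, define
$$N_i(R)=\sum_G\gamma^{\max_G\kappa_i},$$
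where $G$ ranges over the $R$-faces that meet $U$. We claim that, for $R\subseteq[i-1]$,
$$zN_i(R)+(1-z)N_i(R\cup\{i\})\leqslant N_{i-1}(R).\tag{4}$$

Fix an $(R\cup\{i\})$-face that meets $U$. Split it into $R$-faces $G_x$ according to the value $x$ of $X_i$, and let $a_x=\max_{G_x}\kappa_{i-1}$. On each $i$-line of the face, the vector of values of $\kappa_{i-1}$ is at most $a$. As $B$ is order-preserving, $\max_{G_x}\kappa_i\leqslant(Ba)_x$.

The face therefore contributes at most $z\sum_x\gamma^{(Ba)_x}+(1-z)\gamma^{t(a)}$ to the left side of (4). It contributes $\sum_x\gamma^{a_x}$ to the right side. Lemma 1 proves the claim.

Now let $R$ contain each attribute independently with probability $1-z$. By (4), $E[N_i(R\cap[i])]$ is non-increasing in $i$, so $E[N_n(R)]\leqslant N_0(\emptyset)=|U|$.

If $C_\psi(o)\cap R=\emptyset$, then $o$ is the $\psi$-best element of its $R$-face. Each face contains at most one such $o$, so
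$$\sum_{o\in U}\mathbf 1[C_\psi(o)\cap R=\emptyset]\,\gamma^{\kappa(o)}\leqslant N_n(R).$$
The indicator has expectation $z^{K_\psi(o)}$, which gives the result. □

Conversely, the target rarely has codes much longer than the load.

**Lemma 3.** *Suppose that $X_1,\dots,X_n$ is a topological order of $\phi$ and that $U$ is a nonempty upper set of $\phi$. For every $z\geqslant1$,*
$$\sum_{o\in U}z^{K_\phi(o)}\gamma_z^{\kappa(o)}\leqslant|U|.$$

*Proof.* Here $\gamma=\gamma_z\leqslant1$. Let $k_i(o)=|C_\phi(o)\cap[i]|$ and $W_i=\sum_{o\in U}z^{k_i(o)}\gamma^{\kappa_i(o)}$. Since $W_0=|U|$, it suffices to show that $W_i\leqslant W_{i-1}$.

Consider an $i$-line that meets $U$, and let $a$ and $b=Ba$ be the values of $\kappa_{i-1}$ and $\kappa_i$ on it. Because the order is topological, $k_{i-1}$ takes a constant value $k$ on the line. Because $U$ is an upper set, it contains the member of the line in which $X_i$ takes its preferred value $x^*$. The line thus contributes
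$$z^k\Big(z\sum_x\gamma^{b_x}+(1-z)\gamma^{b_{x^*}}\Big)$$
to $W_i$. As $1-z\leqslant0$, $\gamma\leqslant1$ and $b_{x^*}\leqslant t(a)$, replacing $b_{x^*}$ by $t(a)$ in the last term cannot decrease this expression. By Lemma 1 it is at most $z^k\sum_x\gamma^{a_x}$, which is the contribution of the line to $W_{i-1}$. □

*Proof of Proposition 1.* Inequality (2) is linear in $p$, so we may take $p$ uniform on an upper set $U$. By continuity, we may take $0<s<1$. Number the attributes in a topological order of $\phi$, and let $\kappa$ be the load of $U$.

Put $\mu=(1+s)/(1-s)$, and define $\alpha\in(0,1)$ by $\mu^\alpha=1+s$. Then $\mu^{\alpha-1}=1-s$, and
$$\gamma_\mu=(1-s)^2=\mu^{2(\alpha-1)},\qquad\gamma_{1/\mu}=(1+s)^2=\mu^{2\alpha}.$$
Hence $\gamma_\mu^{\alpha}\gamma_{1/\mu}^{1-\alpha}=1$. By the weighted inequality of arithmetic and geometric means,
$$\begin{aligned}(1+s)^{K_\phi}(1-s)^{K_\psi}&=\big(\mu^{K_\phi}\gamma_\mu^{\kappa}\big)^{\alpha}\big(\mu^{-K_\psi}\gamma_{1/\mu}^{\kappa}\big)^{1-\alpha}\\&\leqslant\alpha\,\mu^{K_\phi}\gamma_\mu^{\kappa}+(1-\alpha)\,\mu^{-K_\psi}\gamma_{1/\mu}^{\kappa}.\end{aligned}$$
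Averaging over $U$ and applying Lemmas 3 and 2 proves (2).

By Markov's inequality, the probability in the statement is at most $(1+s)^{-k}(1-s)^{-j}$. For $s=(k-j)/(k+j)$, this equals $2^{-(k+j)(1-h(j/(k+j)))}$. We conclude with Pinsker's inequality, $(1-h(x))\ln2\geqslant2(x-1/2)^2$. □

Inequality (2) is sharp. It is an equality for all $n$ and $s$ when the attributes are binary, $p$ is uniform, and $\psi$ reverses every table of $\phi$, so that $K_\psi=n-K_\phi$.

The inequality also gives a test of whether customers follow a given CP-net $\phi$. Multiply the quantities inside (2) over successive sales, with $\psi$ learned in any way from the earlier sales. If $p$ is monotone for $\phi$, the product is a nonnegative supermartingale. The probability that it ever exceeds $1/\delta$ is then at most $\delta$.

### 5.2 Upper bound on the gain from clustering

Gimenez and Mengin [2024] also learn one model per cluster and select among these models by code length. We now determine how much such a selection can shorten the code of a sale.

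For any distribution $p$, define
$$\ell(p)=\sum_{i=1}^n\ \sum_{i\text{-lines }\Lambda}\Big(p(\Lambda)-\max_{o\in\Lambda}p(o)\Big).$$
This is the least expected number of errors when each attribute is guessed from all the others. If $p$ is monotone for $\phi$, each maximum is attained at the preferred value, so $\ell(p)=E_p[K_\phi]$.

**Proposition 2.** *Let $p$ be any distribution and $\psi_1,\dots,\psi_c$ any preference relations. Put $\ell=\ell(p)$ and $\ell'=E_p[\min_jK_{\psi_j}]$. If $\ell'<\ell$, then*
$$\log c\geqslant2\ell\Big(1-h\Big(\frac{\ell'}{2\ell}\Big)\Big).\tag{5}$$
*In particular, we always have $\ell'\geqslant\ell-\sqrt{\ell\ln c}$.*

*Proof.* Draw $o$ from $p$ and then $\tau$ uniformly from $(0,p(o))$. Given $\tau$, the alternative $o$ is uniform on $U_\tau$. Let $\kappa$ be its load in $U_\tau$.

Balancing a line $\Lambda$ raises the sum of its finite entries by $(|\Lambda\cap U_\tau|-1)_+$. Therefore
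$$E[\kappa]=\sum_i\sum_{i\text{-lines }\Lambda}\int_0^1(|\Lambda\cap U_\tau|-1)_+\,d\tau=\ell.$$
Summing Lemma 2 over the $c$ relations gives $E[z^{\min_jK_{\psi_j}}\gamma_z^\kappa]\leqslant c$ for $0<z\leqslant1$. By Jensen's inequality,
$$\ell'\log z+2\ell\log\frac2{1+z}\leqslant\log c.$$
Taking $z=\ell'/(2\ell-\ell')$, or $z\to0$ if $\ell'=0$, gives (5). The last claim follows from Pinsker's inequality. □

Bound (5) is asymptotically attained for every ratio $\ell'/\ell$. Let $p$ be uniform on $n$ binary attributes, so that $\ell=n/2$. For a CP-net without edges, the code length is the Hamming distance to its best alternative. For fixed $x<1/2$, the cube can be covered by $2^{n(1-h(x))+o(n)}$ balls of radius $xn$ [Cohen et al., 1997]. Their centres give $\ell'\leqslant xn$.

Two classical results are the extreme cases of Proposition 2, for $p$ uniform on a set of binary alternatives. One cluster gives the density bound recalled in Section 2. One cluster per alternative gives the edge-isoperimetric bound of $\frac12|U|\log|U|$ edges for a subset $U$ of the cube [Harper, 1964].

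### 5.3 The target code is stochastically optimal

**Proposition 3.** *Let $p$ be monotone for an acyclic CP-net $\phi$, and let $\psi$ be any preference relation. There is a random pair $(o,o')$, with both marginals equal to $p$, such that $C_\phi(o)\subseteq C_\psi(o')$ always holds.*

*Proof.* Couplings can be mixed, so we may take $p$ uniform on an upper set $U$. For each alternative $o$, let $g_o$ be the indicator function of the extensions of $o[C_\phi(o)]$. Define $g'_o$ in the same way from $C_\psi(o)$.

We have $g_o(o)=1$, and $g_o(x)=0$ unless $x=o$ or $o\succ_\phi x$. The $g_o$ thus form a triangular system and are linearly independent. Moreover, $g_o$ vanishes on $U$ whenever $o\notin U$.

For $S\subseteq[n]$, the $g_o$ with $C_\phi(o)\subseteq S$ depend only on the attributes in $S$. There are $\prod_{i\in S}d_i$ of them, so they form a basis of the real functions of those attributes. Apply this with $S=C_\psi(o')$ and restrict to $U$. We obtain a $U\times U$ matrix $M$ such that
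$$g'_{o'}|_U=\sum_{o\in U}M_{o',o}\,g_o|_U,\qquad M_{o',o}=0\text{ unless }C_\phi(o)\subseteq C_\psi(o').$$

The functions $g'_{o'}|_U$, for $o'\in U$, are triangular with respect to $\psi$, and hence independent. So $\det M\neq0$. A nonzero term of the determinant gives a permutation $\pi$ of $U$ with $C_\phi(\pi(o'))\subseteq C_\psi(o')$ for all $o'$. Take $o'$ uniform on $U$ and $o=\pi(o')$. □

## 6 Consistency of the MDL score

### 6.1 Monotone costs

**Proposition 4.** *The target is a minimizer for every acyclic $\phi$ and every $p$ monotone for $\phi$ if and only if $f$ is non-decreasing under inclusion. If $f$ is strictly increasing, every minimizer has loss $0$.*

*Proof.* Sufficiency follows from Proposition 3. If $f$ is strictly increasing and $\psi$ has the same score as $\phi$, the coupled codes are almost surely equal, so $loss(\psi)=0$.

Conversely, suppose that $f(A\cup\{i\})<f(A)$. Let $\phi$ have no edges and prefer $0$ everywhere. Let $p$ be uniform on the alternatives that are $0$ outside $A$. Obtain $\psi$ from $\phi$ by giving $X_i$ the parents $A$, and making it prefer $1$ when they are all nonzero and $0$ otherwise. On the support of $p$, the code $A$ becomes $A\cup\{i\}$ and no other code changes. So $\psi$ has a lower score than $\phi$. □

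The cost (1) is not monotone in general, because $\binom nk$ decreases for $k>n/2$. This suggests the correction
$$f^+(A)=L_{\mathbb N}(|A|)+\log\sum_{k\leqslant|A|}\binom nk+\sum_{i\in A}\log(d_i-1).$$
Since $f^+\geqslant f_{\rm MDL}$, it is still a valid description length. It adds at most one bit when $|A|\leqslant n/3$, as the terms of the sum then at least double at each step. It is strictly increasing, so **the learner that uses $f^+$ almost surely has loss $0$ for all large enough histories**.

### 6.2 Worst-case loss of the original score

Suppose that all domains have size $d$. Then $f_{\rm MDL}(A)=F(|A|)$, where, uniformly in $k$,
$$F(k)=n\,g(k/n)+O(\log n),\qquad g(x)=h(x)+x\log(d-1).\tag{6}$$
The function $g$ is strictly concave. Let $\theta_d$ be the smallest solution of $g(x)=g(1)$ in $[0,1]$.

**Proposition 5.** *Fix $d\geqslant2$ and use the cost $f_{\rm MDL}$.*

*(a) For every target and every monotone distribution, every minimizer has loss at most $1-\theta_d+O(\log n/n)$.*

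*(b) For every $\eta>0$ and all large $n$, there are a target $\phi$ and a monotone distribution such that $NMCL(\phi)\leqslant\theta_d+\eta$, while every minimizer $\psi$ has $NMCL(\psi)\geqslant1-\eta$.*

The worst-case loss therefore tends to $1-\theta_d$ as $n$ grows (Table 1).

| $d$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $f_{\rm MDL}$ | 1 | 0.773 | 0.609 | 0.5 |
| $f^+$ | 0 | 0 | 0 | 0 |

Table 1: Limiting worst-case loss with unlimited data

*Proof of (a).* The case $d=2$ is trivial, since $\theta_2=0$. For $d\geqslant3$, put $\theta=\theta_d$ and $\sigma=g'(\theta)>0$. We claim that, for $0\leqslant x\leqslant y\leqslant1$,
$$y-x-\frac{g(y)-g(x)}\sigma\leqslant1-\theta.$$
The left side is convex in $y$, so it suffices to check $y=x$ and $y=1$. The first case is clear. The second follows from $g(x)-g(1)=g(x)-g(\theta)\leqslant\sigma(x-\theta)$.

By Proposition 3, we can couple $x=K_\phi/n$ and $y=K_\psi/n$ so that $x\leqslant y$. For a minimizer $\psi$, Eq. (6) gives $E[g(y)-g(x)]\leqslant O(\log n/n)$. Taking expectations in the claim proves (a). □

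*Proof of (b) for $d\geqslant3$.* Let $x_0=(d-2)/(d-1)$. Since $h(x_0)+x_0\log(d-2)=\log(d-1)$, we have $g(x_0)>g(1)$, and so $\theta_d<x_0$. Choose $\theta_d<x'<x<\min(x_0,\theta_d+\eta)$.

Let the attributes be independent. Each takes the value $0$ with probability $1-x$, each of $1,\dots,d-2$ with probability $x/(d-2)$, and never takes the value $d-1$. This distribution is monotone for the edgeless CP-net $\phi$ that prefers smaller values, and $NMCL(\phi)=x$.

The CP-net that always prefers the unsold value $d-1$ has score $F(n)$. For a minimizer $\psi$ and $y=K_\psi/n$, Eq. (6) thus gives $E[g(y)]\leqslant g(1)+o(1)$. By Proposition 3 and the law of large numbers, $y\geqslant x'$ with probability $1-o(1)$. On $[x',1]$, concavity gives
$$g(y)-g(1)\geqslant\frac{g(x')-g(1)}{1-x'}\,(1-y),$$
and the coefficient is positive. Hence $E[1-y]=o(1)$. □

For binary attributes, a code and its complement have nearly the same cost. We use a small share of the sales to force two wrong predictions on all the others. It then becomes cheaper to predict nearly everything wrongly.

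*Proof of (b) for $d=2$.* We use the following properties of Rissanen's code:

- $L_{\mathbb N}$ is non-decreasing and has bounded increments;
- $L_{\mathbb N}(n)\sim\log n$ and $L_{\mathbb N}(n)-\log n\to\infty$;
- $L_{\mathbb N}(n)-L_{\mathbb N}(\lfloor\epsilon n\rfloor)\to\log(1/\epsilon)$ for fixed $\epsilon\in(0,1)$.

In particular, $F$ is increasing on $[0,n/2]$, and $F(n-k)\geqslant F(k)$ for $k\leqslant n/2$.

Fix $0<\epsilon\leqslant1/10$ and let $n$ be large. Put $r=\lfloor\epsilon n\rfloor$, $\lambda=\log(1/\epsilon)$ and $T=F(r)$. Implied constants below are absolute.

Write alternatives as $(x,y)$, with $x\in\{0,1\}^2$ and $y\in\{0,1\}^{n-2}$. Let $p=\epsilon p_0+(1-\epsilon)p_1$, where:

- $p_0$ gives masses $0.4,\,0.3,\,0.2,\,0.1$ to $(00,\mathbf 0),(01,\mathbf 0),(10,\mathbf 0),(11,\mathbf 0)$;
- $p_1$ is uniform on the alternatives $(11,y)$ such that $y$ has at most $r$ ones.

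In the target $\phi$, the last $n-2$ attributes have no parents and prefer $0$. Attributes $X_1$ and $X_2$ prefer $0$ if $y=\mathbf 0$, and $1$ otherwise. For large $n$, $p$ is monotone for $\phi$ and $NMCL(\phi)\leqslant\epsilon$.

Let $S_0$ and $S_1$ denote scores under $p_0$ and $p_1$. Let $\psi_0$ be the CP-net in which $X_1$ and $X_2$ prefer $0$ and every other attribute prefers $X_1\wedge X_2$. Its code lengths are $0,1,1,n$ on the support of $p_0$, and at least $n-r$ on that of $p_1$. Hence
$$S_0(\psi_0)=(0.6+o(1))\log n,\qquad S_1(\psi_0)\leqslant\log\tbinom nr+L_{\mathbb N}(n)\leqslant T+\lambda+1.\tag{7}$$
Let $\psi$ be a minimizer, and write $K=K_\psi$.

*Step 1: little can be gained on $p_1$.* The support of $p_1$ has at least $\frac12\binom nr$ elements, and $\sum_{k\leqslant r-j}\binom nk\leqslant2(2\epsilon)^j\binom nr$. Put $J=\min(K,n-K)$. Since $C_\psi$ is injective,
$$p_1(J\leqslant r-j)\leqslant8(2\epsilon)^j,$$
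and so $E_{p_1}[(r-J)_+]=O(\epsilon)$. Also $F(r)-F(r-j)=O(j\lambda)$, because $\binom nr/\binom n{r-j}\leqslant(en/r)^j$ and $L_{\mathbb N}$ has bounded increments. As $F(K)\geqslant F(J)$, we get
$$E_{p_1}[(T-F(K))_+]=O(\epsilon\lambda).\tag{8}$$
Since $\psi$ scores no worse than $\psi_0$, Eqs. (7) and (8) give $S_0(\psi)\leqslant S_0(\psi_0)+O(\lambda/\epsilon)$.

*Step 2: $p_0$ determines the first two attributes.* We have $F(0)=O(1)$, $F(1)\sim F(n)\sim\log n$, and $F(k)\geqslant2\log n-O(1)$ for all other $k$. Only one alternative has an empty code. It follows that $K(00,\mathbf 0)=0$, and that the other three alternatives of $p_0$ have code length $1$ or $n$. Otherwise $S_0(\psi)\geqslant(0.7-o(1))\log n$, contradicting Step 1.

The worst of the four, in a linear extension of $\succ_\psi$, has both $X_1$ and $X_2$ in its code. It is therefore the unique alternative of code length $n$. It must be $(11,\mathbf 0)$, since otherwise $S_0(\psi)-S_0(\psi_0)\geqslant0.1(F(n)-F(1))\to\infty$. Thus $S_0(\psi)=S_0(\psi_0)$, and so $S_1(\psi)\leqslant S_1(\psi_0)$.

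Take a topological order of $\psi$. Its first attribute has a fixed preferred value, and is in the code of $(11,\mathbf 0)$ but not of $(00,\mathbf 0)$. It is therefore $X_1$ or $X_2$, and it prefers $0$. Suppose it is $X_1$; the other case is identical.

The code of $(10,\mathbf 0)$ is then $\{1\}$. The second attribute has the same preferred value in $(10,\mathbf 0)$ and $(11,\mathbf 0)$, and is in the code of the latter only. So it is $X_2$, and it prefers $0$ when $X_1=1$. Consequently $\{1,2\}\subseteq C_\psi(11,y)$ for every $y$.

*Step 3: most codes are almost full.* At most $2\sum_{k\leqslant r-1}\binom nk$ sets containing $\{1,2\}$ have a size outside $[r+2,\,n-r]$. By the count in Step 1, $K$ lies in this interval with $p_1$-probability $1-O(\epsilon)$. Within the interval, for large $n$,
$$F(K)\geqslant\begin{cases}F(r+2)\geqslant T+2\lambda-2&\text{if }K<n-2r,\\ \log\binom nr+L_{\mathbb N}(\lfloor n/2\rfloor)\geqslant T+\lambda-2&\text{if }K\geqslant n-2r.\end{cases}$$
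Let $q=p_1(K<n-2r)$. Using (8) outside the interval, we obtain
$$S_1(\psi)\geqslant T+\lambda-2+q\lambda-O(\epsilon\lambda).$$
Comparing with (7) gives $q=O(1/\lambda)$. Finally, $NMCL(\psi)\geqslant(1-\epsilon)(1-q)(1-2\epsilon)$, and taking $\epsilon$ small enough proves (b). □

Ties and zero probabilities are not essential in these examples. Mix $p$ with a small multiple of a positive distribution that strictly decreases along $\succ_\phi$. As there are finitely many CP-nets, a small enough multiple creates no new minimizer.

## 7 Conclusion and perspectives

When codes are measured by their number of attributes, the true acyclic CP-net is the best compressor of its own sales. Its code is stochastically the shortest, a rival is exponentially unlikely to do much better on a given sale, and $c$ rivals together save at most $\sqrt{\ell\ln c}$ of its mean length $\ell$. Its optimality extends to a description length in bits exactly when that length is monotone in the code. The existing score is not monotone, and a small change makes it consistent.

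Our consistency results concern global minimizers. We have not measured whether hill climbing on real sales reaches the reversed CP-nets of Section 6.2. A second question concerns cyclic targets. Lemma 2 uses no structure, so Proposition 1 extends to any class of targets that satisfies Lemma 3. Example 1 shows that some restriction on the target is needed.
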